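# ERROR BOUND CONSTANTS AT ALMOST EVERY LEVEL: A SLOPE ALTERNATIVE AND ITS SHARP LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Azé–Corvellec characterization of error bounds equates two infima taken over an interval of levels. We study what remains of it at a single level. For a lower semicontinuous function on a complete metric space, and for almost every level, the best error bound constant just above that level is either zero or equal to the infimum of the strong slope on the level set. On separable spaces, the same alternative holds for local error bounds. The exceptional set of levels can contain any given null set. On $\mathbb R^n$, the zero case can be removed from the local statement for all differences of convex functions if and only if $n\le3$, for all piecewise $C^k$ functions if and only if $n\le k+1$, and for all locally Lipschitz functions if and only if $n=1$. For $n\ge2$, a sharp series test describes the nonlinear local error bounds that hold at almost every level for all lower semicontinuous functions.

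**Mathematics Subject Classification.** 49J52, 90C26, 90C31, 26B25.

*Keywords and phrases.* Error bounds, strong slope, variational principle, d.c. functions, Morse–Sard theorem.

## 1. INTRODUCTION

Consider a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a complete metric space. For $\gamma<\beta$, let $\sigma_{\gamma,\beta}(f)$ be the best constant $\sigma$ in the error bound
$$f(x)-\gamma\ge\sigma\,d(x,[f\le\gamma])\quad\text{for all }x\in[\gamma<f<\beta].\tag{1}$$
Azé and Corvellec proved in [1] (Th. 2.1) that
$$\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f)=\inf_{[\alpha<f<\beta]}|\nabla f|,\tag{2}$$
where $|\nabla f|$ is the strong slope. Each side of (2) involves a whole interval of levels. For convex functions on Banach spaces, they also obtained an estimate involving one level only: $\sigma_{\gamma,+\infty}(f)\ge\inf_{[f=\gamma]}|\nabla f|$ if $[f\le\gamma]\neq\emptyset$, see [1] (Prop. 3.1, Th. 3.2). We ask how far (2) can be separated into levels without convexity, that is, whether
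$$\lim_{\beta\downarrow\gamma}\sigma_{\gamma,\beta}(f)=\inf_{[f=\gamma]}|\nabla f|.\tag{3}$$
Some levels must be excluded, since $f(t):=\min\{t,t/2\}$ violates (3) at $\gamma=0$.

At a fixed level, exact expressions of error bound constants are known in terms of nonlocal slopes at infeasible points [7, 12]. The lower estimate by strong slopes at infeasible points is exact for convex functions [1], and in its local form for lower-$C^1$ functions [13], but not in general. Subdifferentials at feasible points give necessary conditions [18]. Morse–Sard theorems [3, 4, 14] give local error bounds at almost every level, under smoothness or tameness assumptions. We know of no earlier result of the type (3) for general lower semicontinuous functions.

In Section 2, we prove that *for almost every $\gamma$, either (3) holds or its left-hand side is zero* (Th. 2.1). When $X$ is separable, the same is true locally, at all points of almost every level set. The words "almost every" cannot be improved, even for bi-Lipschitz functions on the line. In Section 3, we replace the strong slope by the Fréchet subdifferential when $X=\mathbb R^n$.

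The rest of the paper deals with the zero case on $\mathbb R^n$. In Section 4, we show that it can be removed from the local statement for differences of convex functions exactly when $n\le3$, and for piecewise $C^k$ functions exactly when $n\le k+1$. In Section 5, we show that every lower semicontinuous function satisfies, locally and at almost every level, the inequality $f(x)-\gamma\ge d(x,[f\le\gamma])^p$ on $[f>\gamma]$, for each $p>n$. For $n\ge2$, no such bound need hold with $p=n$, whatever the constant. This failure can occur at *every* level, for a Lipschitz function whose slope is at least $1$ outside a countable set.

We use the notation of [1] for level sets, sublevel sets and slices. We write $B_r(U)$ for the open $r$-neighborhood of a set $U$, and $B_r(x)$, $\bar B_r(x)$ for open and closed balls. We agree that $\inf\emptyset=+\infty$, $d(x,\emptyset)=+\infty$, and $a/(+\infty)=0$ for real $a$. The outer Lebesgue measure of $A\subset\mathbb R$ is $|A|$, and $\|\cdot\|$ is the Euclidean norm.

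## 2. ERROR BOUND CONSTANTS AT ALMOST EVERY LEVEL

In this section, $X$ is a complete metric space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. The strong slope at $x\in\operatorname{dom}f$ is $\limsup_{y\to x}(f(x)-f(y))^+/d(x,y)$, with the value $0$ at isolated points. Equivalently,
$$|\nabla f|(x)=\limsup_{r\downarrow0}\frac1r\Big(f(x)-\inf_{B_r(x)}f\Big),\tag{4}$$
where $r$ may be restricted to rational values. Since $x\mapsto\inf_{B_r(x)}f$ is upper semicontinuous, $|\nabla f|$ is a Borel function on $\operatorname{dom}f$.

**Definition 2.1.** For $U\subset X$ and $\gamma\in\mathbb R$, set
$$e_U(\gamma):=\sup_{\beta>\gamma}\ \inf_{y\in U\cap[\gamma<f<\beta]}\frac{f(y)-\gamma}{d(y,[f\le\gamma])},\qquad s_U(\gamma):=\inf_{U\cap[f=\gamma]}|\nabla f|.$$
For $x\in\operatorname{dom}f$, set
$$\operatorname{Er}f(x):=\sup_{\rho>0}e_{B_\rho(x)}(f(x)),\qquad|\nabla f|^{=}(x):=\sup_{\rho>0}s_{B_\rho(x)}(f(x)).$$

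Thus (3) reads $e_X(\gamma)=s_X(\gamma)$. The number $\operatorname{Er}f(x)$ is the usual local error bound modulus [7]. Indeed, with $\gamma:=f(x)$,
$$\operatorname{Er}f(x)=\liminf_{y\to x,\ f(y)>\gamma}\frac{f(y)-\gamma}{d(y,[f\le\gamma])},$$
because the quotient is at least $(\beta-\gamma)/d(x,y)$ when $f(y)\ge\beta$.

For $\sigma,\delta>0$, let $E_U(\sigma,\delta)$ be the set of $\gamma\in\mathbb R$ such that
$$f(y)-\gamma\ge\sigma\,d(y,[f\le\gamma])\quad\text{for all }y\in U\cap[\gamma<f<\gamma+\delta].$$
One inequality in (3) follows from the argument of [1] (Prop. 2.1).

**Proposition 2.1.** *For every $U\subset X$, we have $e_U(\gamma)\le s_U(\gamma)$ for all but countably many $\gamma$.*

*Proof.* A subset of $\mathbb R$ has only countably many points that are isolated from the left. Discard these points from $E_U(\sigma,\delta)$, for all rational $\sigma,\delta>0$. Let $\gamma$ be a level that is never discarded, and let $0<\sigma<e_U(\gamma)$ be rational. Then $\gamma\in E_U(\sigma,\delta)$ for some rational $\delta$, and this set contains levels $\gamma_i<\gamma$ tending to $\gamma$. If $x\in U\cap[f=\gamma]$, then $d(x,[f\le\gamma_i])\le(\gamma-\gamma_i)/\sigma$ for large $i$. Hence $|\nabla f|(x)\ge\sigma$, by (4). $\square$

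For the reverse inequality, we need a certain set of levels to be measurable. This is obtained by a standard separable reduction (compare [8]).

**Proposition 2.2.** *Every $y\in X$ belongs to a closed separable set $X_0\subset X$ such that*
$$\inf_{X_0\cap B_r(x)}f=\inf_{B_r(x)}f\quad\text{for all }x\in X_0,\ r>0.\tag{5}$$
*In particular, $f$ and $f|_{X_0}$ have the same slope on $X_0\cap\operatorname{dom}f$.*

*Proof.* Let $C_0:=\{y\}$. Obtain $C_{i+1}$ by adding to $C_i$ a minimizing sequence of $f$ on $B_q(c)$, for each $c\in C_i$ and each rational $q>0$. Let $X_0$ be the closure of $\bigcup_iC_i$. If $x\in X_0$ and $z\in B_r(x)$, one of these balls satisfies $z\in B_q(c)\subset B_r(x)$. So the left-hand side of (5) is at most $f(z)$. The last assertion follows from (4). $\square$

The next estimate is the key step. It upgrades an error bound with a poor constant $\sigma$ to one with a constant close to the slope bound $b$, provided that both are available on most levels.

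**Proposition 2.3.** *Let $y\in\operatorname{dom}f$, $\alpha<\beta:=f(y)$, $A\subset[\alpha,\beta]$, and $\sigma,b,\rho>0$. Assume that for every $x\in B_\rho(y)$:*

(i) *$f(x)-\gamma\ge\sigma\,d(x,[f\le\gamma])$ whenever $\gamma\in A\cup\{\alpha\}$ and $\gamma<f(x)\le\beta$;*

(ii) *$|\nabla f|(x)>b$ if $f(x)\in A$.*

*If the number*
$$R:=\frac{\beta-\alpha}{b}+\frac4\sigma\big(\beta-\alpha-|A|\big)$$
*is less than $\rho$, then $d(y,[f\le\alpha])\le R$.*

*Proof.* Take $X_0$ from Proposition 2.2. The set
$$D:=f\big(\{x\in X_0\cap B_\rho(y)\cap\operatorname{dom}f:\ |\nabla f|(x)\le b\}\big)$$
is the image of a Borel subset of a Polish space under a Borel function. It is therefore analytic, hence Lebesgue measurable [11]. By (ii), $A\subset\bar A\setminus D$.

Let $\eta>0$ satisfy $R+4\eta/\sigma<\rho$. Choose a compact set $K'\subset\bar A\setminus D$ with $|K'|\ge|A|-\eta$, and let $K:=K'\cup\{\alpha\}$. Define
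$$\Theta(t):=\frac{t-\alpha}{b}+\frac4\sigma\big|[\alpha,t]\setminus K\big|\quad\text{for }t\ge\alpha,$$
with $\Theta(t):=0$ for $t<\alpha$ and $\Theta(+\infty):=+\infty$. Then $\Theta\circ f$ is lower semicontinuous and nonnegative. Ekeland's principle [6], applied on $X_0$, gives $x\in X_0$ such that $\Theta(f(x))+d(x,y)\le\Theta(\beta)$ and
$$\Theta(f(x))-\Theta(f(z))\le d(x,z)\quad\text{for all }z\in X_0.\tag{6}$$
In particular, $d(x,y)\le R+4\eta/\sigma<\rho$ and $t:=f(x)\le\beta$. Since $\eta$ is arbitrarily small, it suffices to show that $t\le\alpha$. Suppose that $t>\alpha$.

If $t\in K$, then $t\notin D$, so the slope of $f|_{X_0}$ at $x$ exceeds $b$. There are thus points $z\in X_0$, arbitrarily close to $x$, with $t-f(z)>b\,d(x,z)$. By lower semicontinuity we may assume that $f(z)>\alpha$. Then $\Theta(t)-\Theta(f(z))\ge(t-f(z))/b>d(x,z)$, contrary to (6).

If $t\notin K$, let $c:=\max(K\cap[\alpha,t])<t$. Choose $\gamma\in A\cup\{\alpha\}$ with $|\gamma-c|<(t-c)/2$. Then $\gamma<(t+c)/2$, and (i) gives $d(x,[f\le\gamma])<2(t-c)/\sigma$. By (5), there is $z\in X_0$ with
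$$d(x,z)<\frac{2(t-c)}\sigma\quad\text{and}\quad f(z)<\frac{t+c}2.$$
As $]c,t]$ does not meet $K$, we get $\Theta(t)-\Theta(f(z))\ge2(t-c)/\sigma>d(x,z)$, again contrary to (6). $\square$

**Corollary 2.1.** *Let $U\subset X$, $\rho>0$, and $V:=B_\rho(U)$. For almost every $\gamma$,*
$$e_V(\gamma)>0\implies e_U(\gamma)\ge s_V(\gamma).$$

*Proof.* For rational $\sigma,\delta,b>0$, let $A:=\{\gamma\in E_V(\sigma,\delta):s_V(\gamma)>b\}$. There are countably many such sets, so it suffices to prove that $e_U(\gamma)\ge b$ for almost every $\gamma\in A$.

Lebesgue's density theorem, applied to a measurable hull of $A$, shows that almost every $\gamma\in A$ satisfies $|A\cap[\gamma,\gamma+h]|=h-o(h)$ as $h\downarrow0$. Fix such a $\gamma$. For small $h\in\,]0,\delta[$, Proposition 2.3 applies to every $y\in U$ with $f(y)=\gamma+h$, with $\alpha:=\gamma$ and the set $A\cap[\gamma,\gamma+h]$. It gives $d(y,[f\le\gamma])\le h/b+o(h)$, uniformly in $y$. Hence $e_U(\gamma)\ge b$. $\square$

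The announced alternative follows.

**Theorem 2.1.** *Let $X$ be complete and $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous.*

(a) *For almost every $\gamma\in\mathbb R$,*
$$\lim_{\beta\downarrow\gamma}\sigma_{\gamma,\beta}(f)\in\Big\{0,\ \inf_{[f=\gamma]}|\nabla f|\Big\}.$$

(b) *If $X$ is also separable, there is a null set $N\subset\mathbb R$ such that*
$$\operatorname{Er}f(x)\in\{0,\ |\nabla f|^=(x)\}\quad\text{whenever }f(x)\in\mathbb R\setminus N.$$

*Proof.* For (a), apply Proposition 2.1 and Corollary 2.1 with $U:=X$.

For (b), apply them to all pairs $U:=B_q(c)$, $V:=B_q(U)$, where $q>0$ is rational and $c$ ranges over a countable dense set. Let $N$ be the union of the exceptional sets, and let $\gamma:=f(x)\in\mathbb R\setminus N$. For each $\rho>0$, one of these pairs satisfies $x\in U\subset V\subset B_\rho(x)$. Then
$$e_{B_\rho(x)}(\gamma)\le e_U(\gamma)\le s_U(\gamma)\le|\nabla f|^=(x).$$
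If $\operatorname{Er}f(x)>0$ and $\rho$ is small, then $e_V(\gamma)>0$, so that also
$$s_{B_\rho(x)}(\gamma)\le s_V(\gamma)\le e_U(\gamma)\le\operatorname{Er}f(x).$$
Let $\rho\downarrow0$. $\square$

**Remark 2.1.** In (a) and (b) below, $w\ge1$ is locally integrable on $\mathbb R$, $u(t):=\int_0^tw$, and $f:=u^{-1}$. Then $f$ is $1$-Lipschitz, and
$$e_{\mathbb R}(\gamma)=\liminf_{h\downarrow0}\frac h{u(\gamma+h)-u(\gamma)},\qquad s_{\mathbb R}(\gamma)=\limsup_{h\downarrow0}\frac h{u(\gamma)-u(\gamma-h)}.$$
These are reciprocals of opposite Dini derivatives. Theorem 2.1 is modeled on the Denjoy–Young–Saks theorem [17], which relates such derivatives almost everywhere.

(a) *The constant identified by Theorem 2.1 may be invisible to (2).* Let $w$ be essentially unbounded on every interval. Then $e_{\mathbb R}(\gamma)=s_{\mathbb R}(\gamma)=1/w(\gamma)>0$ for almost every $\gamma$, while both sides of (2) vanish for all $\alpha<\beta$.

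(b) *The exceptional set can contain any null set $N$.* We use the classical construction of a Lipschitz function that is not differentiable on $N$. Choose open sets $G_0\supset G_1\supset\dots\supset N$ with $|G_k|\le2^{-k}$, such that
$$\int_{G_{k+1}\cap]a,b[}\frac{dt}{\min\{t-a,b-t\}}\le2^{-k}$$
for every component $]a,b[$ of $G_k$. For $\gamma\in\,]a,b[$, the set $G_{k+1}$ then fills at most a fraction $2^{-k}$ of each of $]a,\gamma[$ and $]\gamma,b[$. Let $w:=2$ on $G_k\setminus G_{k+1}$ for even $k$, and $w:=1$ elsewhere. For $\gamma\in N$, the even indices give $e_{\mathbb R}(\gamma)=1/2$, and the odd ones give $s_{\mathbb R}(\gamma)=1$. So both alternatives of Theorem 2.1 fail at $\gamma$, for a bi-Lipschitz $f$.

(c) *Separability is needed in Theorem 2.1(b).* Give $\mathbb R\times\mathbb R$ the sum of the discrete metric on the first factor and the usual metric on the second. Let $f(\gamma,t):=\gamma+\min\{t,t/2\}$. Then $\operatorname{Er}f(\gamma,0)=1/2$ and $|\nabla f|^=(\gamma,0)=1$ for every $\gamma$.

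(d) Applying the variational principle to a composition $\Theta\circ f$ is a known device for nonlinear error bounds [2]. Here $\Theta$ is chosen to put extra weight on the gaps of a compact set of levels.

## 3. THE FRÉCHET SUBDIFFERENTIAL

Let now $X=\mathbb R^n$, and let $\partial f(x)$ be the Fréchet subdifferential: the set of $\xi$ such that $f(z)\ge f(x)+\langle\xi,z-x\rangle-o(\|z-x\|)$. Clearly $|\nabla f|(x)\le d(0,\partial f(x))$. The usual converse estimate [1] (Prop. 4.1) produces subgradients at nearby points, which may lie on other levels. A different argument keeps the level fixed.

**Proposition 3.1.** *For $X=\mathbb R^n$, Proposition 2.3 remains true with $d(0,\partial f(x))$ in place of $|\nabla f|(x)$ in* (ii).

*Proof.* For $r\ge0$ and $t\in\mathbb R$, set
$$m(r):=\min_{\bar B_r(y)}f,\qquad\varphi(t):=d(y,[f\le t]).$$
Then $[m\le t]=[\varphi(t),+\infty[$, so $m$ is lower semicontinuous. Also $m(0)=\beta$ and $d(0,[m\le\alpha])=\varphi(\alpha)$. It thus suffices to check the hypotheses of Proposition 2.3 for $m$ on $[0,+\infty[$, at the point $0$.

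Let $r<\rho$, $\gamma\in A\cup\{\alpha\}$, and $m(r)>\gamma$. Applying (i) at a minimum point of $f$ on $\bar B_r(y)$ gives $\varphi(\gamma)\le r+(m(r)-\gamma)/\sigma$. This is (i) for $m$. In particular, the nonincreasing function $\varphi$ is finite on $[\alpha,\beta]$. After removing a null set from $A$, we may assume that $A\subset\,]\alpha,\beta[$ and that $\varphi$ is differentiable at each point of $A$.

Let now $r<\rho$ and $m(r)=\gamma\in A$. Since $\varphi(\gamma)\le r<\varphi(t)$ for $t<\gamma$, we have $\varphi(\gamma)=r$. Set $c:=-\varphi'(\gamma)\ge0$. From $m(\varphi(\gamma-h))\le\gamma-h$ we obtain $|\nabla m|(r)\ge1/c$, where $1/0:=+\infty$. It remains to show that $1/c>b$ when $c>0$.

In that case $r>0$, because $\varphi\ge0$. Choose $x\in\bar B_r(y)$ with $f(x)=\gamma$, so that $\|x-y\|=r$. For $\varepsilon>0$ and small $t\neq0$,
$$\varphi(\gamma-t/c-\varepsilon|t|)=r+t+c\varepsilon|t|+o(t)>r+t.$$
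Hence $m(r+t)\ge\gamma-t/c-\varepsilon|t|$ for all small $t$. Taking $t:=\|z-y\|-r$, we get for $z$ near $x$:
$$f(z)\ge f(x)-\frac{\|z-y\|-r}c-\varepsilon\|z-x\|.$$
Therefore $(y-x)/(cr)\in\partial f(x)$. This vector has norm $1/c$, so $1/c>b$. $\square$

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For almost every $\gamma$,*
$$\lim_{\beta\downarrow\gamma}\sigma_{\gamma,\beta}(f)\in\Big\{0,\ \inf_{y\in[f=\gamma]}d(0,\partial f(y))\Big\},$$
*and, for every $x\in[f=\gamma]$,*
$$\operatorname{Er}f(x)\in\Big\{0,\ \sup_{\rho>0}\ \inf_{y\in B_\rho(x)\cap[f=\gamma]}d(0,\partial f(y))\Big\}.$$

*Proof.* Replace $|\nabla f|$ by $d(0,\partial f(\cdot))$ in the definition of $s_U$. Proposition 2.1 persists, since $s_U$ can only increase. Corollary 2.1 persists by Proposition 3.1. The proof of Theorem 2.1 then applies unchanged. $\square$

## 4. THE D.C. AND PIECEWISE SMOOTH CASES

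A function on $\mathbb R^n$ is *d.c.* if it is the difference of two finite convex functions. It is *piecewise $C^k$*, with $k\ge1$, if it is continuous and agrees at each point with one of finitely many given $C^k$ functions on $\mathbb R^n$.

**Definition 4.1.** A continuous function $f:\mathbb R^n\to\mathbb R$ satisfies the *level formula* if, for almost every $\gamma$,
$$\operatorname{Er}f(x)=|\nabla f|^=(x)\quad\text{for all }x\in[f=\gamma].$$

Set
$$Z(f):=\{x:\ |\nabla f|(x)>0\ \text{ and }\ \operatorname{Er}f(x)=0\}.$$
Since $|\nabla f|^=\le|\nabla f|$, Theorem 2.1(b) shows that the level formula holds if $f(Z(f))$ is null. By [1] (Th. 5.1), $\operatorname{Er}f(x)>0$ if the slope is bounded away from zero near $x$, so such a point is not in $Z(f)$.

We shall use two Morse–Sard theorems.

- (M) The critical values of a real $C^k$ function on a $C^k$ submanifold of $\mathbb R^n$ of dimension at most $k$ form a null set (Morse [14]).
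- (L) If $F$ is d.c. on $\mathbb R^2$, then $F$ maps the set of points where it has zero derivative onto a null set (Landis; a complete proof is given by Pavlica and Zajíček [15]).

By adding dummy variables, (L) also holds in dimensions $0$ and $1$.

**Proposition 4.1.** *If $f$ is d.c. on $\mathbb R^n$ and $n\le3$, then $f(Z(f))$ is null.*

*Proof.* Write $f=g-h$ with $g,h$ convex, and let $x\in Z(f)$.

Suppose that $\partial g(x)\cap\partial h(x)=\emptyset$. By separation and upper semicontinuity of the subdifferentials, there are a unit vector $v$ and $c>0$ such that $\langle\xi-\xi',v\rangle\le-c$ for all $y$ near $x$, $\xi\in\partial g(y)$ and $\xi'\in\partial h(y)$. Then $f'(y;v)\le-c$, so $|\nabla f|\ge c$ near $x$, which is impossible.

We may thus choose $\zeta\in\partial g(x)\cap\partial h(x)$. Let $L$ be the linear span of $(\partial g(x)-\zeta)\cup(\partial h(x)-\zeta)$, and $\ell:=\dim L$. If $\ell=0$, then $f$ has zero derivative at $x$, which is excluded. So $\ell\ge1$.

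For $t\in[0,1]$, consider the convex function $u_t:=(1+t)g+(1-t)h=u_0+tf$. We have
$$\partial u_t(x)=(1+t)\partial g(x)+(1-t)\partial h(x)\subset2\zeta+L,$$
and the affine hull of $\partial u_0(x)$ is $2\zeta+L$. After permuting the coordinates, write $\mathbb R^n=\mathbb R^{n-\ell}\times\mathbb R^\ell$ so that the second projection $\pi$ maps $L$ bijectively onto $\mathbb R^\ell$. Write $x=(w_0,z_0)$.

Choose a rational point $q$ in the interior of $\pi(\partial u_0(x))$. The compact convex sets $\pi(\partial u_t(x))$ depend continuously on $t$, so $q\in\pi(\partial u_t(x))$ for some rational $t\in\,]0,1]$. The unique point $(p,q)$ of $2\zeta+L$ above $q$ thus belongs to both $\partial u_0(x)$ and $\partial u_t(x)$. For $\theta\in\{0,t\}$, set
$$G_\theta(w):=\inf_{z\in\mathbb R^\ell}\big(u_\theta(w,z)-\langle q,z\rangle\big).$$
The subgradient inequality shows that $G_\theta$ is a finite convex function, with $G_\theta(w_0)=u_\theta(x)-\langle q,z_0\rangle$. If $p'\in\partial G_\theta(w_0)$, then $(p',q)\in\partial u_\theta(x)$, so $p'=p$. Hence $G_0$ and $G_t$ are both differentiable at $w_0$, with gradient $p$.

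The d.c. function $F:=(G_t-G_0)/t$ on $\mathbb R^{n-\ell}$ therefore satisfies $F(w_0)=f(x)$ and $\nabla F(w_0)=0$. It is determined by the splitting of the coordinates, by $q$ and by $t$. So only countably many functions $F$ arise as $x$ ranges over $Z(f)$. Since $n-\ell\le2$, the result follows from (L). $\square$

**Proposition 4.2.** *If $f$ is piecewise $C^k$ on $\mathbb R^n$ and $n\le k+1$, then $f(Z(f))$ is null.*

*Proof.* Let $f_i$ be the pieces, let $x\in Z(f)$, and set $I:=\{i:f_i(x)=f(x)\}$. By continuity, only indices in $I$ are active near $x$. If $0\notin\operatorname{conv}\{\nabla f_i(x):i\in I\}$, these pieces have a common direction of uniform descent near $x$. The slope of $f$ is then bounded away from zero near $x$, which is impossible. So $0$ lies in this convex hull. The gradients are not all equal, for otherwise they would all vanish and $|\nabla f|(x)$ would be zero.

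Choose $J\subset I$ such that the vectors $\nabla f_j(x)$, $j\in J$, form an affine basis of the affine hull of these gradients. Then $J$ has at least two elements. Let $M_J$ be the set of points where the $f_j$, $j\in J$, take a common value and have affinely independent gradients. It is a $C^k$ submanifold of dimension at most $n-1\le k$, and it contains $x$.

Fix $j\in J$. Since $0$ is an affine combination of the $\nabla f_i(x)$, $i\in J$, the vector $\nabla f_j(x)$ is a linear combination of their differences. It is thus normal to $M_J$, and $f(x)$ is a critical value of $f_j|_{M_J}$. There are finitely many sets $J$, so (M) applies. $\square$

The counterexamples use the following Cantor scheme in $\mathbb R^\nu$, associated with a sequence $(s_j)$ such that $s_0=1$ and $0<s_{j+1}<s_j/2$. The only cube of generation $0$ is $Q_0:=[0,1]^\nu$. The *children* of a cube $Q$ of generation $j$ are the $2^\nu$ closed cubes of side $s_{j+1}$ placed in its corners. The center $a_Q$ of $Q$ is at distance $s_j/2-s_{j+1}$ from each child, in the supremum norm.

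**Proposition 4.3.** *Let $n\ge3$. There is a function $f$ on $\mathbb R^n$, the minimum of three $C^{n-2}$ functions, such that:*

(a) *$|\nabla f|(x)\ge1$ whenever $f(x)$ is not a dyadic rational;*

(b) *for every $\gamma\in[0,1[$, some $x\in[f=\gamma]$ satisfies $\operatorname{Er}f(x)=0$.*

*If $n\ge4$, then $f$ is d.c.*

*Proof.* Let $\nu:=n-1$ and $k:=n-2\ge1$. Choose $\lambda\in\,]0,1/2[$ and $\mu$ with
$$2^{-\nu}<\mu<\lambda^k.\tag{7}$$
Use the scheme with $s_j:=\lambda^j$, and set $\kappa:=(1/2-\lambda)/2$. Let $I_{Q_0}:=[0,1[$. Recursively, divide $I_Q$ into $2^\nu$ equal intervals of the same type, one for each child of $Q$. Let $\tau_Q$ be the right endpoint of $I_Q$.

Let $Q_0^*:=[-2\kappa,1+2\kappa]^\nu$, and let $P$ be the cube of half-side $\kappa$ concentric with $Q_0$. Fix a smooth function $\chi$, supported in $Q_0^*$ and equal to $1$ on $Q_0$. Fix also a smooth $\psi\ge0$, supported in $P$ and equal to $1$ on the concentric cube of half-side $\kappa/2$. Transport these objects by the homothety taking $Q_0$ onto $Q$, to obtain $Q^*$, $P_Q$, $\chi_Q$ and $\psi_Q$.

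Since $2\kappa\lambda<\kappa$, the sets $R^*$, for the children $R$ of $Q$, are pairwise disjoint, lie in $Q^*$, and miss $P_Q$. Consequently, for any cube $R$, the function $\chi_R$ equals $1$ on $P_Q$ if $R\supset Q$, and vanishes on $P_Q$ otherwise.

Writing $Q^-$ for the parent of $Q$ and $j(Q)$ for its generation, set
$$g:=1+\sum_{Q\neq Q_0}(\tau_Q-\tau_{Q^-})\chi_Q,\qquad r:=\sum_Q\mu^{j(Q)}\psi_Q.$$
In each series, the terms of generation $j$ have disjoint supports, and their sum has $C^k$ norm at most $C\mu^j\lambda^{-jk}$. By (7), $g$ and $r$ are $C^k$, with bounded derivatives up to order $k$. Moreover, $g=\tau_Q$ on $P_Q$. For $(w,t)\in\mathbb R^\nu\times\mathbb R$, define
$$f(w,t):=g(w)-(|t|-r(w))^+=\min\{g(w),\ g(w)+r(w)-t,\ g(w)+r(w)+t\}.$$
If $k\ge2$, then $f-C\|\cdot\|^2$ is concave for large $C$, so $f$ is d.c.

If $|t|\ge r(w)$, increasing $|t|$ lowers $f$ at unit rate. If $|t|<r(w)$, then $w$ lies in some $P_Q$, and $f(w,t)=\tau_Q$ is dyadic. This proves (a).

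Let $\gamma\in[0,1[$, and let $Q_j$ be the cube of generation $j$ with $\gamma\in I_{Q_j}$. These cubes are nested, so the points $y_j:=(a_{Q_j},0)$ converge to some $x$. We have $0<f(y_j)-\gamma\le2^{-j\nu}$, whence $f(x)=\gamma$. The function $f$ is constant on the ball centered at $y_j$ of radius $\min\{\kappa\lambda^j/2,\mu^j\}$, and this radius equals $\mu^j$ for large $j$. Thus, by (7),
$$\frac{f(y_j)-\gamma}{d(y_j,[f\le\gamma])}\le\frac{2^{-j\nu}}{\mu^j}\to0,$$
which proves (b). $\square$

Together, Propositions 4.1–4.3 give the exact dimensions.

**Theorem 4.1.** *Let $n,k\ge1$ be integers.*

(a) *All d.c. functions on $\mathbb R^n$ satisfy the level formula if and only if $n\le3$.*

(b) *All piecewise $C^k$ functions on $\mathbb R^n$ satisfy the level formula if and only if $n\le k+1$.*

**Remark 4.1.** (a) In both classes, the level formula holds in one more dimension than the Morse–Sard theorem. Indeed, by Whitney [19], the critical values of a $C^k$ function on $\mathbb R^{k+1}$ may fill an interval. The function $g$ above is a standard example of this type. The extra variable makes the slope large at its critical points, except on plateaus of half-width $r$, which occupy only countably many levels.

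(b) The manifolds $M_J$ are the usual tool in Morse–Sard theorems for continuous selections, see [3]. Reducing a question on d.c. functions to lower-dimensional singular sets is an idea found in Rataj and Zajíček [16], and partial conjugates such as $G_\theta$ are classical in the study of these sets (compare [20]). The same passage from dimension $3$ to dimension $4$ occurs for critical values of distance functions, see Ferry [9] and Fu [10].

## 5. NONLINEAR ERROR BOUNDS AND THE LIPSCHITZ CASE

When $\operatorname{Er}f(x)=0$, one may still look for a nonlinear error bound in the sense of [2, 5]. Let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be nondecreasing, and consider the condition
$$\sum_{j\ge0}2^{jn}\omega(2^{-j})<+\infty.\tag{8}$$

**Proposition 5.1.** *Assume (8), and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For almost every $\gamma$, each $x\in[f=\gamma]$ has a neighborhood in which*
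$$f(y)-\gamma\ge\omega\big(d(y,[f\le\gamma])\big)\quad\text{whenever }f(y)>\gamma.$$

*Proof.* It suffices to treat the points $x$ of a fixed open ball $B$. For each $j$, cover $B$ by at most $C2^{jn}$ closed cubes of diameter $2^{-j}$. Set $m_Q:=\min_Qf$. Let $N_j$ be the union of the intervals $[m_Q-\omega(2^{1-j}),m_Q]$ over those cubes for which $m_Q$ is finite. By (8), $\sum_j|N_j|<+\infty$, so almost every $\gamma$ lies in only finitely many $N_j$.

Fix such a $\gamma$ and $x\in B\cap[f=\gamma]$. Let $y\in B$ with $\gamma<f(y)<+\infty$, and define $j$ by $2^{-j}<d(y,[f\le\gamma])\le2^{1-j}$. If $y$ is close to $x$, then $j$ is large and $\gamma\notin N_j$. A cube $Q$ of the $j$-th cover containing $y$ misses $[f\le\gamma]$, so $\gamma\le m_Q\le f(y)$. Hence $f(y)-\gamma\ge m_Q-\gamma>\omega(2^{1-j})$, and the result follows. $\square$

This argument ignores the slope. The next construction shows that a lower bound on the slope outside a countable set gives nothing better.

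**Proposition 5.2.** *Let $n\ge2$, and assume that (8) fails. There is a Lipschitz function $f:\mathbb R^n\to\mathbb R$ with $|\nabla f|\ge1$ outside a countable set, such that for every $\gamma\in\mathbb R$ the point $x_\gamma:=(\gamma,0,\dots,0)$ lies in $[f=\gamma]$ and*
$$\liminf_{y\to x_\gamma,\ f(y)>\gamma}\frac{f(y)-\gamma}{\omega(d(y,[f\le\gamma]))}=0.\tag{9}$$

*Proof.* We lower the function $x\mapsto x_1$ by countably many cones, arranged in finite clusters.

*The clusters.* Use the Cantor scheme in $\mathbb R^n$ with $s_j:=2^{-j-1}(1+2^{-j})$, so that $s_j/2-s_{j+1}=4^{-j}/8$. For $m\ge1$ and $l\in\mathbb Z$, set $\rho:=2^{-m}$, and transport the scheme by homothety to the cube
$$C_{m,l}:=((l+1)\rho,\rho,0,\dots,0)+[0,\rho/2]^n.$$
For a transported cube $Q$ of generation $j$, set $r_Q:=2^{-j-4}\rho$. Then $B_{2r_Q}(a_Q)\subset Q$. Since (8) fails, there are an integer $J$ and numbers $w_0,\dots,w_J$, depending on $m$, such that
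$$0<w_j\le\frac1m\,\omega(2^{-j-4}\rho),\qquad\sum_{j=0}^J2^{jn}w_j=\rho.$$
The *cluster* $(m,l)$ consists of the transported cubes of generation at most $J$. Give each cube of generation $j$ the weight $w_j$. List the cubes so that each is immediately followed by all its descendants. Let $\tau_Q$ be $l\rho$ plus the total weight of the cubes up to and including $Q$. Then $\tau_Q\in\,]l\rho,(l+1)\rho]$, and
$$0\le x_1-\tau_Q\le3\rho/2\quad\text{for }x\in Q.\tag{10}$$

We claim that any two cubes, from any clusters, satisfy
$$|\tau_Q-\tau_{Q'}|\le16\,\|a_Q-a_{Q'}\|.\tag{11}$$
Suppose first that $Q\neq Q'$ are in the same cluster. Let $i$ be the generation of the smallest cube containing both. That cube and its descendants have total weight at most $2^{-in}\rho\le4^{-i}\rho$, since $n\ge2$. This bounds $|\tau_Q-\tau_{Q'}|$, while $\|a_Q-a_{Q'}\|\ge4^{-i}\rho/16$.

Suppose next that they are in different clusters, of scales $\rho\ge\rho'$. Comparing first coordinates if $\rho=\rho'$, and second coordinates otherwise, we see that the clusters are at distance at least $\rho/4$. By (10),
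$$|\tau_Q-\tau_{Q'}|\le\|a_Q-a_{Q'}\|+3\rho/2\le7\|a_Q-a_{Q'}\|.$$
This proves (11).

*The function.* Define
$$f(x):=\min\Big\{x_1,\ \inf_Q\big(\tau_Q+32\|x-a_Q\|\big)\Big\},$$
where $Q$ ranges over all clusters. By (10), for a cube $Q$ in a cluster of scale $\rho$,
$$\tau_Q+32\|x-a_Q\|\ge x_1-3\rho/2+31\|x-a_Q\|.\tag{12}$$
So $f$ is finite and $32$-Lipschitz. If $f(x)=x_1$, then $|\nabla f|(x)\ge1$. If $f(x)<x_1-\varepsilon$ for some $\varepsilon>0$, then (12) shows that only finitely many terms are less than $x_1-\varepsilon$. The infimum is then attained at some $Q$, and $|\nabla f|(x)=32$ unless $x=a_Q$. Thus $|\nabla f|\ge1$ outside the countable set of centers.

We next show that
$$f\ge\tau_Q=f(a_Q)\quad\text{on }B_{r_Q}(a_Q).\tag{13}$$
Let $x$ be in this ball. We have $x_1\ge\tau_Q$ by (10), and the terms with $\tau_{Q'}\ge\tau_Q$ are at least $\tau_Q$. If $\tau_{Q'}<\tau_Q$, then $Q'$ is neither $Q$ nor one of its descendants. Hence $a_{Q'}\notin Q$, and $\|a_Q-a_{Q'}\|\ge2r_Q$. By (11),
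$$\tau_{Q'}+32\|x-a_{Q'}\|\ge\tau_{Q'}+16\|a_Q-a_{Q'}\|\ge\tau_Q.$$
Since $f(a_Q)\le\tau_Q$, this proves (13).

*Failure at every level.* Let $\gamma\in\mathbb R$ and $m\ge1$. Choose $l$ with $l\rho\le\gamma<(l+1)\rho$, and let $Q$ be the first cube of the cluster $(m,l)$ with $\tau_Q>\gamma$. By the choice of the weights and (13),
$$0<f(a_Q)-\gamma\le\min\{\rho,\ \omega(r_Q)/m\},\qquad d(a_Q,[f\le\gamma])\ge r_Q.$$
As $m\to\infty$, these centers tend to $x_\gamma$. Hence $f(x_\gamma)=\gamma$, and (9) holds. $\square$

Let us say that $f$ has *local $\omega$-error bounds at the level $\gamma$* if the lower limit in (9) is positive with $x_\gamma$ replaced by any point of $[f=\gamma]$. The two propositions yield the following characterization.

**Theorem 5.1.** *Let $n\ge2$, and let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be nondecreasing. The following are equivalent:*

(a) *condition (8) holds;*

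(b) *every lower semicontinuous function on $\mathbb R^n$ has local $\omega$-error bounds at almost every level;*

(c) *every Lipschitz function on $\mathbb R^n$ whose slope is at least $1$ outside a countable set has local $\omega$-error bounds at one level at least.*

*For $\omega(r)=r^p$ with $p>0$, these properties hold if and only if $p>n$.*

**Corollary 5.1.** *All locally Lipschitz functions on $\mathbb R^n$ satisfy the level formula if and only if $n=1$.*

*Proof.* For $n\ge2$, apply Proposition 5.2 with $\omega(r):=r$. Then $\operatorname{Er}f(x_\gamma)=0$ for every $\gamma$, while $|\nabla f|^=(x_\gamma)\ge1$ for all but countably many $\gamma$.

For $n=1$, a locally Lipschitz function maps the set where its derivative vanishes or does not exist onto a null set [17]. At any other point, $\operatorname{Er}f(x)\ge|f'(x)|>0$. So $f(Z(f))$ is null. $\square$

**Remark 5.1.** (a) By (2), a bound $|\nabla f|\ge1$ at every point gives a global linear error bound at every level. Proposition 5.2 shows that, for $n\ge2$, countably many exceptional points can destroy this conclusion at all levels simultaneously, even in its local form with exponent $n$.

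(b) The proof of Proposition 5.1 is the Borel–Cantelli argument familiar from Khintchine's theorem on Diophantine approximation. The minimal values $m_Q$ play the role of the rational numbers.
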